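# The HyperCube Objective Far from Groups: An $n^{7/3}$ Law and a Dichotomy for Polynomial Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value of the HyperCube objective is $3n^2$ for a group of order $n$ and is larger for every quasigroup not isotopic to a group. We ask how large it can be, and which operations make it large. A lookup table fits any operation at cost $3n^{7/3}$. We prove that for all but an $e^{-n^2}$ fraction of Latin squares, no factorization of any width improves on this by more than a constant factor. Every exponent between $2$ and $7/3$ occurs among quasigroups. For polynomial operations of bounded degree in large characteristic, only the endpoints occur: the exponent is $2$ if the polynomial is addition or multiplication composed with univariate maps, and $7/3$ otherwise. The main tool is an entropy inequality that converts the nonconvex objective into a spectral quantity.

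## 1. Introduction

A regularizer ranks targets by the cost of fitting them. The strength of its preference depends on both ends of that ranking: the cheapest targets, and those for which it can do no better than memorize.

For the HyperCube regularizer of Huh (2025), the cheap end is understood. Huh and Jeong (2025) identified the minimizers for a group with its regular representation, of cost $3n^2$, assuming an alignment conjecture. Huh, Horesh and Jeong (2025) removed the assumption. They also showed that a quasigroup not isotopic to a group costs at least $3n^2+\varepsilon_n$, for an unspecified $\varepsilon_n>0$, and proposed the optimal value as a measure of *algebraic complexity*. One motivation was the contrast between easy and hard modular polynomials in the experiments of Power et al. (2022). Their bounds leave open whether this measure ever exceeds a constant multiple of $n^2$.

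We determine the expensive end. The largest order is $n^{7/3}$, it is the cost of memorization, and almost every Latin square has it (Theorem 7). Quasigroups realize all intermediate exponents (Theorem 8). Polynomials realize none of them, and Theorem 11 gives the order of the optimal value for every polynomial of bounded degree that depends on both variables, in large characteristic. The lower bounds need no alignment hypothesis and allow slices of any size.

## 2. Setup and notation

An operation $\circ$ on $n$ symbols has Cayley tensor $\delta_{abc}=\mathbf 1\{a\circ b=c\}$. A parameter $\Theta=(A,B,C)$ of *width* $d$ consists of three families of complex $d\times d$ matrices. Put $\tau=\frac1d\operatorname{Tr}$ and $\|X\|^2=\tau(X^\dagger X)$. The model and its objective are

$$T(\Theta)_{abc}=\tau(A_aB_bC_c),\tag{1}$$

$$\mathcal H(\Theta)=\sum_{a,b}\|A_aB_b\|^2+\sum_{b,c}\|B_bC_c\|^2+\sum_{c,a}\|C_cA_a\|^2=:\mathcal H_{AB}+\mathcal H_{BC}+\mathcal H_{CA}.\tag{2}$$

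This is the regularizer of Huh (2025), and we use it for all operations. For Latin squares it agrees with the sum over the support of $\delta$ used by Huh, Horesh and Jeong.

Let $\mathcal H^*(\delta)$ be the infimum of $\mathcal H$ subject to $T(\Theta)=\delta$ at the standard width $d=n$. Let $\mathcal H^*_\infty(\delta)\le\mathcal H^*(\delta)$ be the infimum over all widths. We write $\|\cdot\|_{\rm op}$ for the operator norm, $|\cdot|$ for the unnormalized Euclidean norm of an array, and $W\cdot T=\sum W_{abc}T_{abc}$.

**Question 1** *How large can $\mathcal H^*(\delta)$ be, and for which operations is memorizing the table essentially optimal?*

## 3. Balancing and Bounds

### 3.1. The Cost of Memorization

**Lemma 2 (Lookup Table)** *Every operation on $n$ symbols has $\mathcal H^*(\delta)\le3n^{7/3}$.*

**Proof** With matrix units $E_{ij}$, take
$$A_a=n^{1/3}E_{a1},\qquad B_b=n^{1/3}E_{1b},\qquad C_c=n^{1/3}\sum_{a,b}\delta_{abc}E_{ba}.$$
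Then $T(\Theta)=\delta$, and each sum in (2) equals $n^{4/3}\cdot n^2/n$. ■

### 3.2. A Balanced Gauge

For a family $X=(X_x)$, define
$$\Phi_X(P)=\sum_xX_xPX_x^\dagger,\qquad\Phi_X^*(P)=\sum_xX_x^\dagger PX_x,\qquad L_X=\Phi_X(I),\qquad R_X=\Phi_X^*(I).$$
Then $\mathcal H_{AB}=\tau(R_AL_B)$, and cyclically. The objective thus controls only inner products of Gram matrices, whereas a spectral argument needs their norms. We introduce the **balanced cost**
$$\mathcal N(\Theta)=\tau(L_C)^{1/2}\Big(\frac{\|L_A\|^2+\|R_A\|^2}{2}\Big)^{1/4}\|R_B\|^{1/2},\tag{3}$$
and, ranging over all widths,
$$\nu(T)=\inf_{T(\Theta)=T}\mathcal N(\Theta),\qquad\nu^*(W)=\sup_{\mathcal N(\Theta)>0}\frac{|W\cdot T(\Theta)|}{\mathcal N(\Theta)}.$$
The function $\nu$ is homogeneous of degree one, $\nu^*$ is a seminorm, and $|W\cdot T|\le\nu^*(W)\nu(T)$.

We will bound $\nu$ by $\mathcal H$ using the gauge transformations $(g_1A_ag_2^{-1},\,g_2B_bg_3^{-1},\,g_3C_cg_1^{-1})$, which preserve $T$. Minimizing a norm along such an orbit is an idea of Kempf and Ness (1979), applied to tensor networks by Acuaviva et al. (2023). Our task is to compare two different functions on the orbit.

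Let $S(\rho)=-\operatorname{Tr}\rho\log\rho$. For a density matrix $\rho\succ0$ and $P,Q\succ0$, the Golden–Thompson inequality and the Gibbs variational principle give
$$\log\operatorname{Tr}(PQ)\ge S(\rho)+\operatorname{Tr}\rho(\log P+\log Q).\tag{4}$$
Hiai and Petz (1993) proved that, for $t>0$,
$$\operatorname{Tr}\rho\log(\rho^{t/2}P\rho^{t/2})\ge\operatorname{Tr}\rho(t\log\rho+\log P).\tag{5}$$
For a family $X$ spanning $M_d(\mathbb C)$ and density matrices $\rho,\sigma$, set
$$J_X(\rho,\sigma)=\inf_{P,Q\succ0}\Big\{\operatorname{Tr}\rho\big(\log\Phi_X(Q)-\log P\big)+\operatorname{Tr}\sigma\big(\log\Phi_X^*(P)-\log Q\big)\Big\}.$$
This is concave in $(\rho,\sigma)$, and $J_{X^\dagger}(\sigma,\rho)=J_X(\rho,\sigma)$. We say that a function $F(X)$ has **gradient pair** $(\rho,\sigma)$ if, for all Hermitian $Y,Z$,
$$\tfrac{d}{dt}\big|_{t=0}F(e^{tY}Xe^{-tZ})=4(\operatorname{Tr}\rho Y-\operatorname{Tr}\sigma Z).$$

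**Lemma 3 (Entropy Bound)** *Let $X$ span $M_d(\mathbb C)$, let $L=L_X$, and let $s\in\{1,2\}$. The function $F=\frac2s\log\operatorname{Tr}L^s$ has gradient pair $\rho=L^s/\operatorname{Tr}L^s$, $\sigma=\Phi_X^*(L^{s-1})/\operatorname{Tr}L^s$, and*
$$J_X(\rho,\sigma)\ge F+(1-2/s)S(\rho)-S(\sigma).$$

**Proof** The first claim follows from $\dot L=YL+LY-2\Phi_X(Z)$.

The map $\Psi(Q)=L^{-1/2}\Phi_X(Q)L^{-1/2}$ is unital and completely positive, and $\Psi^*(\rho)=\sigma$. Since $L$ is a multiple of $\rho^{1/s}$, (5) and the operator Jensen inequality $\log\Psi(Q)\succeq\Psi(\log Q)$ give
$$\operatorname{Tr}\rho\log\Phi_X(Q)\ge\operatorname{Tr}\rho\log L+\operatorname{Tr}\rho\log\Psi(Q)\ge\operatorname{Tr}\rho\log L+\operatorname{Tr}\sigma\log Q.$$
The channel $\Psi^*$ sends $L^{1/2}PL^{1/2}$ to $\Phi_X^*(P)$. Channels do not increase relative entropy (Lindblad, 1975). Using this and then (5),
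$$S(\sigma)+\operatorname{Tr}\sigma\log\Phi_X^*(P)\ge S(\rho)+\operatorname{Tr}\rho\log(L^{1/2}PL^{1/2})\ge S(\rho)+\operatorname{Tr}\rho(\log L+\log P).$$
Add the two bounds and substitute $2\operatorname{Tr}\rho\log L=F-\frac2sS(\rho)$. ■

**Theorem 4 (Balancing Inequality)** *At every width, $\mathcal H(\Theta)\ge3\,\nu(T(\Theta))^{4/3}$.*

**Proof** Adjoin the $d^2$ slices $\varepsilon E_{ij}$ to each family. This changes $\mathcal H$ by $o(1)$ as $\varepsilon\to0$, and deleting slices cannot increase $\mathcal N$. By AM–GM, it suffices to find a point in the orbit of the enlarged parameter $\Theta$ at which $\mathcal N^4\le\mathcal H_{AB}(\Theta)\mathcal H_{BC}(\Theta)\mathcal H_{CA}(\Theta)$.

*1. Choice of gauge.* On the orbit, the extra slices make $\mathcal N$ at least a positive constant times $\prod_i|g_i||g_i^{-1}|$. Rescaling a $g_i$ does not change $\mathcal N$. Hence the minimum is attained, and we call a minimizer $(A,B,C)$. Write $\log(d^4\mathcal N^4)=F_A+F_B+F_C$, where
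$$F_A=\log\tfrac12(\operatorname{Tr}L_A^2+\operatorname{Tr}R_A^2),\qquad F_B=\log\operatorname{Tr}R_B^2,\qquad F_C=2\log\operatorname{Tr}L_C.$$
By Lemma 3, applied to $A,A^\dagger,B^\dagger$ and $C$, each of these has a gradient pair of positive definite density matrices. Stationarity in $g_1,g_2,g_3$ says that the pairs have the form $(\rho_1,\rho_2)$, $(\rho_2,\rho_3)$, $(\rho_3,\rho_1)$.

*2. Bounds at the minimizer.* Lemma 3 gives
$$J_B(\rho_2,\rho_3)\ge F_B-S(\rho_2),\qquad J_C(\rho_3,\rho_1)\ge F_C-S(\rho_3)-S(\rho_1).$$
The pair $(\rho_1,\rho_2)$ is the average of the gradient pairs of $\log\operatorname{Tr}L_A^2$ and $\log\operatorname{Tr}R_A^2$, with weights $w,1-w$ proportional to the two traces. Concavity of $J_A$ and the bound $S\le\log d$ give
$$J_A(\rho_1,\rho_2)\ge w\log\operatorname{Tr}L_A^2+(1-w)\log\operatorname{Tr}R_A^2-\log d\ge F_A-\log d.$$
The last step uses that the entropy of $(w,1-w)$ is at most $\log2$.

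*3. Comparison.* Let $(g_i)$ carry the minimizer to $\Theta$, and put $P_i=g_i^\dagger g_i$. The numbers $d\mathcal H_{CA}(\Theta)$, $d\mathcal H_{AB}(\Theta)$, $d\mathcal H_{BC}(\Theta)$ are
$$\operatorname{Tr}\big[\Phi_C^*(P_3)\Phi_A(P_2^{-1})\big],\qquad\operatorname{Tr}\big[\Phi_A^*(P_1)\Phi_B(P_3^{-1})\big],\qquad\operatorname{Tr}\big[\Phi_B^*(P_2)\Phi_C(P_1^{-1})\big].$$
Apply (4) to them with $\rho_1,\rho_2,\rho_3$ respectively, and add. The two terms involving $A$ total at least
$$J_A(\rho_1,\rho_2)+\operatorname{Tr}\rho_1\log P_1-\operatorname{Tr}\rho_2\log P_2,$$
and cyclically. The terms in $\log P_i$ cancel, leaving
$$\log(d^3\mathcal H_{AB}\mathcal H_{BC}\mathcal H_{CA})\ge\sum_iS(\rho_i)+J_A+J_B+J_C\ge F_A+F_B+F_C-\log d=\log(d^3\mathcal N^4).\qquad■$$

### 3.3. Spectral Certificates

The **collision matrix** of a real tensor $W$ is
$$M_W[(a,a'),(b,b')]=\sum_cW_{abc}W_{a'b'c}.$$
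For a Cayley tensor, it records whether $a\circ b=a'\circ b'$, and its fourth moment counts the octahedra of Gowers and Long (2020). The Cauchy–Schwarz step below comes from the refutation of random constraint systems (Coja-Oghlan et al., 2007; Barak and Moitra, 2016).

**Lemma 5 (Certificate)** *Suppose $M_W=K+\sum_iu_iv_i^\top$, and regard each $u_i$ as a matrix indexed by $(a,a')$. Then*
$$\nu^*(W)^2\le\sqrt2\Big(\|K\|_{\rm op}+\sum_i\|u_i\|_{\rm op}|v_i|\Big).$$

**Proof** By Cauchy–Schwarz,
$$|W\cdot T(\Theta)|^2\le\tau(L_C)\sum_c\Big\|\sum_{a,b}W_{abc}A_aB_b\Big\|^2=\tau(L_C)\sum M_W[(a,a'),(b,b')]\,\tau(A_{a'}^\dagger A_a\,B_bB_{b'}^\dagger).$$
We have $\sum\|A_{a'}^\dagger A_a\|^2=\|L_A\|^2$ and $\sum\|B_bB_{b'}^\dagger\|^2=\|R_B\|^2$. So $K$ contributes at most $\|K\|_{\rm op}\|L_A\|\|R_B\|$ to the last sum, and $\|\sum v_{bb'}B_bB_{b'}^\dagger\|\le|v|\|R_B\|$ for every $v$.

Stack the $A_a$ into a block column $\mathbf A$. Hölder's inequality with Schatten exponents $4,\infty,4$ gives
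$$\Big\|\sum u_{aa'}A_{a'}^\dagger A_a\Big\|=\|\mathbf A^\dagger(u^\top\otimes I)\mathbf A\|\le\|u\|_{\rm op}\|R_A\|.$$
Finally, $\tau(L_C)\max(\|L_A\|,\|R_A\|)\|R_B\|\le\sqrt2\,\mathcal N^2$. ■

## 4. Complexity of Typical Tables

We first build a certificate for tables with independent entries, then transfer it to Latin squares. For a table $\varphi:[n]^2\to[n]$, let $\tilde\delta^\varphi_{abc}=\mathbf 1\{\varphi(c,a)=b\}$. This is a cyclic rotation of its Cayley tensor, so it has the same value of $\mathcal H^*_\infty$.

We use the following consequence of Brailovskaya and van Handel (2024, Section 2.3.2), obtained by Hermitian dilation and Young's inequality. Let $Z$ be a sum of independent centered real $N\times N$ matrices of operator norm at most $R$. Suppose that $\mathbb EZZ^\top,\mathbb EZ^\top Z\preceq\sigma^2I$, and that the covariance matrix of the entries of $Z$ has norm at most $v^2$. Then
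$$\mathbb E\|Z\|_{\rm op}=O\big(\sigma+(v+R)\log^2(2N)\big).\tag{6}$$

**Lemma 6 (Random Certificate)** *For a uniformly random table $\psi$, $\ \mathbb E\,\nu^*(\tilde\delta^\psi-\frac1n\mathbf 1)=O(n^{1/4})$.*

**Proof** By symmetrization it suffices to treat $W_{abc}=\epsilon_{ca}\tilde\delta^\psi_{abc}$, with independent uniform signs $\epsilon_{ca}$. The slices $W_c=(W_{abc})_{a,b}$ are independent, and $M_W=\sum_cY_c$ with $Y_c=W_c\otimes W_c$. We have $\mathbb EM_W=\iota\iota^\top$, where $\iota$ is the vectorized identity, and $\|\iota\|_{\rm op}|\iota|=\sqrt n$. By Lemma 5, it remains to prove $\mathbb E\|M_W-\mathbb EM_W\|_{\rm op}=O(\sqrt n)$.

Fix $c$ and put $l_b=\#\{a:\psi(c,a)=b\}$. Then $\mathbb EY_c^\top Y_c=\operatorname{diag}(\mathbb E\,l_bl_{b'})\preceq2I$. The matrix $\mathbb EY_cY_c^\top$ has diagonal entries $1$. Its other nonzero entries equal $1/n$, and they join $(a,a)$ to $(a',a')$ or $(a,a')$ to $(a',a)$. Hence it too is at most $2I$.

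For $a\ne a'$, the entry $Y_c[(a,a'),(b,b')]$ has variance $n^{-2}$. It equals $Y_c[(a',a),(b',b)]$ and is uncorrelated with all other entries. The entries with $a=a'$ have covariance matrix at most $I/n$. So the covariance matrix of $Y_c$ has norm at most $2/n$.

Replace $Y_c$ by zero whenever $\|Y_c\|_{\rm op}=\max_bl_b$ exceeds $n^{1/4}$. This event has probability at most $n/\lceil n^{1/4}\rceil!=O(n^{-10})$. Since $|Y_c|=n$, the replacement changes the expected norm and the covariance of the centered sum by $o(1)$. Now (6) applies with $\sigma^2=2n$, $v=O(1)$ and $R=2n^{1/4}$. ■

**Theorem 7 (Memorization Is Typically Optimal)** *There is $c_1>0$ such that, for all large $n$,*
$$c_1n^{7/3}\le\mathcal H^*_\infty(\delta)\le\mathcal H^*(\delta)\le3n^{7/3}$$
*for all but an $e^{-n^2}$ fraction of Latin squares of order $n$. The same holds among all operations on $n$ symbols.*

**Proof** Let $\mathcal G$ be the set of tables with $\nu(\tilde\delta^\varphi)<c_0n^{7/4}$. Suppose its density among all tables is at least $e^{-3n^2}$, and let $\varphi$ be uniform on $\mathcal G$. Order the cells, and let $\mu_j$ be the law of the $j$th entry given the earlier ones. The chain rule gives
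$$\sum_j\mathbb E\,\mathrm{KL}(\mu_j\,\|\,\mathrm{unif})\le3n^2.$$

Following Marton (1986), generate a second table $\psi$ alongside $\varphi$, using at cell $j$ a maximal coupling of $\mu_j$ with the uniform law. Then $\psi$ is a uniformly random table. By the inequality of Bretagnolle and Huber (1979), the two entries agree with conditional probability at least $\frac12\exp(-\mathrm{KL}(\mu_j\|\mathrm{unif}))$. By Jensen's inequality, the expected number of agreements is at least $\frac12e^{-3}n^2$. Lemma 6 now gives
$$\tfrac12e^{-3}n^2-n\le\mathbb E\big[(\tilde\delta^\psi-\tfrac1n\mathbf 1)\cdot\tilde\delta^\varphi\big]\le c_0n^{7/4}\cdot O(n^{1/4}).$$
For small $c_0$ and large $n$ this is false, so $\mathcal G$ has density below $e^{-3n^2}$.

There are at least $(n!)^{2n}/n^{n^2}\ge e^{-2n^2}n^{n^2}$ Latin squares (van Lint and Wilson, 2001, Chapter 17). Hence at most an $e^{-n^2}$ fraction of them lie in $\mathcal G$. Outside $\mathcal G$, apply Theorem 4 and Lemma 2. ■

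**Theorem 8 (Intermediate Exponents)** *For every large $k$ and every $m\ge1$, some quasigroup of order $n=km$ satisfies*
$$c_1k^{1/3}n^2\le\mathcal H^*_\infty\le\mathcal H^*\le3k^{1/3}n^2.$$
*Hence every $\gamma\in[2,7/3]$ is the growth exponent of $\mathcal H^*$ along a sequence of quasigroups.*

**Proof** Rotation preserves the Latin property. The preceding proof therefore supplies a quasigroup $G$ of order $k$ with $\nu(\delta^G)\ge c_0k^{7/4}$. Consider $G\times\mathbb Z_m$. Tensoring the lookup table of $G$ with the regular representation of $\mathbb Z_m$ costs $3k^{7/3}m^2$.

Unitary changes of basis in the indices $a,b,c$ preserve all the Gram matrices in (3), and hence preserve $\nu$. The Fourier transform on $\mathbb Z_m$ turns the Cayley tensor into a direct sum of $m$ copies of $\sqrt m\,\delta^G$. A factorization $\Theta$ of this sum splits into subfamilies $\Theta_1,\dots,\Theta_m$ that factor the copies. Each of $\tau(L_C)$, $\|L_A\|^2+\|R_A\|^2$ and $\|R_B\|^2$ is superadditive over subfamilies, because positive semidefinite matrices have nonnegative inner products. Hölder's inequality gives
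$$\mathcal N(\Theta)\ge\sum_j\mathcal N(\Theta_j)\ge c_0m^{3/2}k^{7/4}.$$
Apply Theorem 4. ■

## 5. Complexity of Polynomial Operations

For explicit tables, we obtain a certificate by removing a few directions from the table itself. Singular values are listed as $\sigma_1\ge\sigma_2\ge\cdots$.

**Lemma 9 (Removing Outliers)** *Let $U,U'$ be sets of at least $n/4$ rows and columns of a table $\delta$. Suppose each symbol occurs at most $D$ times in each row and column of this subtable, and let $M$ be its collision matrix. Then $\sigma_1(M)\le Dn$. If also $\sigma_{r+1}(M)\le\kappa\sqrt n$ with $r\ge1$, then for each $\varepsilon\in(0,1)$ there is a real tensor $W$ with*
$$W\cdot\delta=|W|^2\ge(1-\varepsilon)|U||U'|,\qquad\nu^*(W)=O_{D,r,\kappa,\varepsilon}(n^{1/4}).$$

**Proof** The row and column sums of $M$ are at most $Dn$, which proves the first claim. Write $M=K+\sum_{i\le r}\sigma_iu_iv_i^\top$ with unit singular vectors and $\|K\|_{\rm op}\le\kappa\sqrt n$.

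Put $s=\lfloor\varepsilon|U|/(Dr)\rfloor$. Regard each $u_i$ as a $U\times U$ matrix and take its top $s$ left singular vectors. Let $\Pi$ project onto the orthogonal complement of all these vectors. Since $|u_i|=1$, we have $\|\Pi u_i\Pi\|_{\rm op}\le(s+1)^{-1/2}$.

Let $W$ be the tensor of the subtable with $\Pi$ applied to its first index, extended by zero. Then $M_W=(\Pi\otimes\Pi)M$, and Lemma 5 gives
$$\nu^*(W)^2\le\sqrt2\big(\kappa\sqrt n+rDn(s+1)^{-1/2}\big)=O(\sqrt n).$$
The Gram matrix $\Gamma_{aa'}=\#\{b\in U':a\circ b=a'\circ b\}$ has trace $|U||U'|$ and row sums at most $D|U'|$. Therefore
$$W\cdot\delta=|W|^2=\operatorname{Tr}\Pi\Gamma\ge|U||U'|-rsD|U'|\ge(1-\varepsilon)|U||U'|.\qquad■$$

Let $f\in\mathbb F_q[x,y]$ depend on both variables and have degree at most $D$. Call $f$ **group-like** if
$$f=Q(u(x)+v(y))\qquad\text{or}\qquad f=Q(u(x)v(y))$$
for some $Q,u,v\in\mathbb F_q[t]$. These are the exceptional forms in the expansion theorems of Elekes and Rónyai (2000) and Tao (2015).

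Let $U$ be the set of $a$ at which the leading coefficient of $f$ as a polynomial in $y$ is nonzero, and define $U'$ symmetrically. Both sets have at least $q-D$ elements, and each symbol occurs at most $D$ times in each row and column of $U\times U'$. Denote the collision matrix of this subtable by $M_f$. Appendix A proves the following auxiliary estimate.

**Proposition 10 (Collision Spectrum)** *For each $D$ there are $p_0,r,\kappa$ such that $\sigma_{r+1}(M_f)\le\kappa\sqrt q$ whenever the characteristic is at least $p_0$ and $f$ is not group-like.*

**Theorem 11 (Polynomial Dichotomy)** *Fix $D$ and $\eta\in(0,1]$, and let $\mathbb F_q$ have sufficiently large characteristic. Let $f\in\mathbb F_q[x,y]$ have degree at most $D$ and depend on both variables. Let $\delta$ be the Cayley tensor of $a\circ b=f(a,b)$. With constants depending only on $D$ and $\eta$:*

1. *If $f$ is group-like, then $\mathcal H^*(\delta)\asymp\mathcal H^*_\infty(\delta)\asymp q^2$.*
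2. *Otherwise $\mathcal H^*(\delta)\asymp\mathcal H^*_\infty(\delta)\asymp q^{7/3}$. Moreover, at any width, $|T(\Theta)-\delta|^2\le(1-\eta)q^2$ already forces $\mathcal H(\Theta)=\Omega(q^{7/3})$.*

**Proof** For part 1, let $W$ be the tensor of the subtable $U\times U'$. Lemma 5 with $K=M_f$ gives $\nu^*(W)=O(q^{1/2})$. Hence $\nu(\delta)=\Omega(q^{3/2})$, and Theorem 4 gives the lower bound.

For the upper bound we choose diagonal $q\times q$ matrices $X_t,Y_s$ with $\tau(X_tY_s)=\mathbf 1\{t=s\}$.

- In the additive case, $X_t$ lists the additive characters at $t$, and $Y_s=X_s^\dagger$.
- In the multiplicative case, $X_t$ lists the $q-1$ multiplicative characters $\chi(t)$, with $\chi(0)=0$, followed by a final entry $1$. For $s\ne0$, $Y_s$ has entries $\frac q{q-1}\overline{\chi(s)}$ and final entry $0$. The matrix $Y_0$ has entry $-q$ at the trivial character, final entry $q$, and zeros elsewhere.

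In both cases $t\mapsto X_t$ respects the relevant operation, $\|X_t\|_{\rm op}\le1$, and $\sum_s\|Y_s\|^2\le3q$. The slices
$$A_a=X_{u(a)},\qquad B_b=X_{v(b)},\qquad C_c=\sum_{Q(s)=c}Y_s$$
factor $\delta$. Since $\sum_c\|C_c\|^2\le3Dq$, they cost at most $(1+6D)q^2$.

For part 2, the upper bound is Lemma 2. Proposition 10 and Lemma 9 supply $W$ with $W\cdot\delta=|W|^2\ge(1-\eta/2)q^2$ and $\nu^*(W)=O(q^{1/4})$. If $T=T(\Theta)$ satisfies $|T-\delta|^2\le(1-\eta)q^2$, then
$$|W\cdot T|\ge|W|\big(|W|-|T-\delta|\big)=\Omega(q^2).$$
Thus $\nu(T)=\Omega(q^{7/4})$, and Theorem 4 applies. ■

The theorem classifies the polynomial tasks of Power et al. (2022) as $p\to\infty$. For a group-like $f$, the ratio $f_x/f_y$ is a function of $x$ times a function of $y$. This fails for each polynomial in the second row.

| Operation modulo $p$ | Order of $\mathcal H^*$ |
|---|---|
| $x+y,\quad x-y,\quad x^2+y^2$ | $p^2$ |
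| $x^2+xy+y^2,\quad x^2+xy+y^2+x,\quad x^3+xy,\quad x^3+xy^2+y$ | $p^{7/3}$ |

**Corollary 12 (All-or-Nothing Fitting)** *Fix $D$, let the characteristic tend to infinity, and let $\lambda\to0$ with $\lambda q^{1/3}\to\infty$. Then*
$$q^{-2}\inf_\Theta\big(|T(\Theta)-\delta|^2+\lambda\mathcal H(\Theta)\big)$$
*tends to $0$ for group-like $f$. For all other $f$ in Theorem 11 it tends to $1$, the value attained by the zero model.*

**Proof** In the first case an exact fit has loss $O(\lambda q^2)$. In the second, for every fixed $\eta$, either the error exceeds $(1-\eta)q^2$ or the penalty is $\Omega(\lambda q^{7/3})$. ■

**Corollary 13 (Explicit Latin Squares)** *Let $p$ be a large prime and $m=\lfloor(p-1)/3\rfloor$. There are Latin squares on $\mathbb F_p$ with $a\circ b=ab-b^2$ for $2m<a\le3m$ and $1\le b\le m$. All of them have $\mathcal H^*\asymp p^{7/3}$.*

**Proof** The prescribed block has no repetition in a row or column, since $b\ne0$ and $a\ne b+b'$. Ryser (1951) showed that such an $m\times m$ block extends to a Latin square of order $p$ whenever $2m\le p$. The polynomial $f=xy-y^2$ is not group-like, by the ratio test above. The collision matrix of the block is a submatrix of $M_f$, so it satisfies the bound of Proposition 10. Apply Lemma 9, Theorem 4 and Lemma 2. ■

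## 6. Conclusion and Future Work

HyperCube favors a group over a typical table by a factor of order $n^{1/3}$, and no table is penalized more. Polynomials show that this preference differs from a preference for short descriptions: $x^2+xy+y^2$ costs as much as a random table, up to a constant, however wide the model is.

These results concern optimal values for large orders. They do not address training dynamics, and the constants in Theorem 11 are not explicit. We do not know whether $\mathcal H^*/n^{7/3}$ converges for random Latin squares, or whether some sequence of tables attains the constant $3$.

## Appendix A. The Spectrum of a Polynomial Collision Matrix

This appendix proves Proposition 10. We first show that only boundedly many singular values of $M_f$ have order $q$. We then use Deligne's theory of weights to show that the next one is $O(\sqrt q)$.

**Lemma 14 (Field of Definition)** *In characteristic greater than $D$, if $f$ is group-like over $\overline{\mathbb F}_q$, then it is group-like over $\mathbb F_q$.*

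**Proof** Write $f=Q(h)$, with $h=u(x)+v(y)$ or $h=u(x)v(y)+\mu$. Normalize $h$ to have constant term $0$ and leading coefficient $1$ in a graded monomial order. Let $s=\deg Q$, and let $h'$ be a Galois conjugate of $h$.

The leading coefficient of $Q$ is that of $f$, so $h^s-h'^s$ has degree at most $(s-1)\deg h$. Its factor $\sum_ih^ih'^{\,s-1-i}$ has exactly that degree, since $s\ne0$ in the field. Hence $h-h'$ is constant, and so zero. Thus $h$, and then $Q$, are defined over $\mathbb F_q$.

In the additive case, $h=h(x,0)+h(0,y)$. In the multiplicative case take $u,v$ monic. They are then the leading coefficients of $h$ in $y$ and in $x$, so $u,v,\mu$ are defined over $\mathbb F_q$. Absorb $\mu$ into $Q$. ■

Regard $X=U^2$ and $Y=U'^2$ as varieties. Join $(a,a')\in X$ to $(b,b')\in Y$ when $f(a,b)=f(a',b')$. Let $V_k\subset X^k\times Y^k$ be the variety of closed walks of length $2k$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $M_fM_f^\top$, padded with zeros, then
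$$\#V_k(\mathbb F_q)=\sum_i\lambda_i^k.\tag{7}$$

**Lemma 15 (Few Four-Cycles)** *If $f$ is not group-like and the characteristic is large in terms of $D$, then $\dim V_2\le4$.*

**Proof** For fixed $D$, this is a first-order statement about algebraically closed fields. By Lemma 14 and the Lefschetz principle, it suffices to prove it over $\mathbb C$. There Tao (2015, Section 7) proved that, unless $f$ is group-like, the map
$$\Xi:\mathbb C^4\to\mathbb C^4,\qquad(a_1,a_2,b_1,b_2)\mapsto\big(f(a_i,b_l)\big)_{i,l\in\{1,2\}}$$
has Zariski dense image. Its generic fiber is therefore finite.

The neighborhood of a vertex meets every axis-parallel line in finitely many points, so it has dimension at most one. For an irreducible curve $\gamma\subset Y$, let $\gamma^*\subset X$ be the closed set of vertices adjacent to all of $\gamma$. Call $\gamma$ *rich* if $\gamma^*$ is infinite. In that case both $\gamma$ and $\gamma^*$ have cofinite projection to the first coordinate.

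Suppose $\gamma_1,\gamma_2,\dots$ are distinct rich curves. By avoiding countably many proper subvarieties, choose $(a_1,a_2,b_1,b_2)$ such that:

- its fiber under $\Xi$ is finite;
- for every $j$, there are points $(a_i,a_i')\in\gamma_j^*$ and $(b_l,b_l')\in\gamma_j$ for $i,l=1,2$;
- $b_1$ is not the first coordinate of a point lying on two of the curves.

Each $j$ gives a point $(a_1',a_2',b_1',b_2')$ of the same fiber, and different $j$ give different $b_1'$. This is a contradiction, so there are finitely many rich curves.

Let $Z\subset X^2$ be the constructible set of pairs with infinitely many common neighbors. Such a pair $(x_1,x_2)$ lies in $\gamma^*\times\gamma^*$ for a component $\gamma$ of the neighborhood of $x_1$. The rich curves contribute a set of dimension at most $2$. The other curves contribute finitely many $x_2$ for each $x_1$. Hence $\dim Z\le2$. The fibers of $V_2\to X^2$ are finite off $Z$ and have dimension at most $2$ over $Z$. ■

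Call $(\mathbb F_q,f)$ *admissible* if it satisfies the hypotheses of Lemma 15. By Lemma 14, finite extensions of the field preserve admissibility. Put $\theta_i=\lambda_i/q^2$.

By (7) and the estimates of Lang and Weil (1954), $\sum_i\theta_i^2\le K_0$ for some $K_0=K_0(D)$. For $k\ge2$ it follows that $\#V_k(\mathbb F_q)\le K_0^{k/2}q^{2k}$, and likewise over every extension, so $\dim V_k\le2k$. The same estimates then give
$$\sum_i\theta_i^k=z_k+O_{D,k}(q^{-1/2}),\tag{8}$$
where $z_k$ is the number of $2k$-dimensional geometric components of $V_k$ fixed by Frobenius.

Let $\Lambda$ be the set of coordinatewise limits of $(\theta_i)$ along sequences of admissible pairs with $q\to\infty$. Since $\theta_i\le\sqrt{K_0/i}$, every such sequence has a convergent subsequence. Along it, the power sums of each degree $k\ge3$ converge as well. The next proof uses a rationality criterion in the manner of Dwork (1960).

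**Lemma 16 (Limit Spectra)** *The set $\Lambda$ is finite, and each of its members has finitely many nonzero terms.*

**Proof** For $\theta\in\Lambda$, the function $\sum_i\theta_i^3/(1-\theta_it)$ is meromorphic on $\mathbb C$. By (8), its Taylor coefficients are integers. Such a function is rational (Borel, 1894). Its reduced denominator can be taken in $\mathbb Z[t]$ with constant term $1$ (Fatou, 1906).

The distinct nonzero $\theta_i$ are therefore the roots of a monic integer polynomial. Their product is at least $1$, so by AM–GM there are at most $K_0$ of them. The polynomial has bounded degree and bounded roots, which leaves finitely many possibilities. The inequality $\sum\theta_i^2\le K_0$ bounds the multiplicities. ■

We will use an elementary fact, obtained by averaging the squared modulus over $t$. For a nonempty finite sum with distinct nonzero $\beta$ and nonzero coefficients $c_\beta$,
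$$\limsup_{t\to\infty}\ \Big|\sum_\beta c_\beta\beta^t\Big|\Big/\max_\beta|\beta|^t>0.\tag{9}$$
The next lemma is a form of the standard orthogonality of trace functions (see Katz, 2005).

**Lemma 17 (Mean Squares Have Integer Exponents)** *Let $Z_\pm\to Z$ be morphisms of varieties over $\mathbb F_q$. For $x\in Z(\mathbb F_{q^m})$, let $g_m(x)$ be the difference of the numbers of $\mathbb F_{q^m}$-points in the two fibers. Put $G(m)=\sum_xg_m(x)^2$ and $\mathcal M=\{1,1+m_0,1+2m_0,\dots\}$, where $m_0\ge1$. Then either $G$ vanishes on $\mathcal M$, or there is an integer $h$ with*
$$0<\limsup_{m\in\mathcal M}G(m)/q^{mh}<\infty.$$

**Proof** By the Grothendieck trace formula and Deligne (1980, Theorem 3.3.1), $Z$ has a finite partition into smooth connected strata on which $g_m$ is a signed sum of Frobenius traces of lisse sheaves, each pure of integer weight. Since $G$ is a sum of nonnegative contributions, it suffices to treat one stratum, of dimension $t$.

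Let $g^{(w)}_m=O(q^{mw/2})$ be the part of weight $w$. Take the largest $w$ such that $g^{(w)}_{m_1}(x_0)\ne0$ for some $m_1\in\mathcal M$ and some $x_0$. If there is none, $G$ vanishes on $\mathcal M$. Otherwise, on $\mathcal M$,
$$G(m)=\sum_x|g_m^{(w)}(x)|^2+O\big(q^{m(w+t-1/2)}\big)=O\big(q^{m(w+t)}\big).$$

For the lower bound, extend scalars to $\mathbb F_{q_1}$ with $q_1=q^{m_1}$, and restrict to the component $Z_0$ through $x_0$. This component is geometrically connected. Replace the weight-$w$ sheaves by their irreducible constituents, and let $s$ bound their ranks. Consider extension degrees $j\equiv1\pmod{m_0\,s!}$. For these, $m_1j\in\mathcal M$.

By Clifford theory, a constituent that is not geometrically irreducible has between $2$ and $s$ geometric isotypic components, which Frobenius permutes cyclically. Its trace therefore vanishes in these degrees. Two of the remaining constituents that are geometrically isomorphic differ by a constant twist of modulus $1$. Hence, on $Z_0(\mathbb F_{q_1^j})$,
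$$g^{(w)}_{m_1j}=\sum_\pi a_\pi(j)\,\chi_{\pi,j}.$$
Here the $\chi_{\pi,j}$ are the trace functions of geometrically irreducible, pairwise geometrically non-isomorphic sheaves of weight $w$. Each $a_\pi(j)$ is a signed sum of $j$th powers of numbers of modulus $1$.

Schur's lemma and Deligne's bound on the cohomology below top degree give
$$\sum_{x\in Z_0(\mathbb F_{q_1^j})}|g^{(w)}_{m_1j}(x)|^2=q_1^{j(w+t)}\Big(\sum_\pi|a_\pi(j)|^2+o(1)\Big).$$
Some $a_\pi(1)$ is nonzero, by the choice of $x_0$. By (9), this $a_\pi(j)$ does not tend to zero along our progression. Thus $h=w+t$ works. ■

**Proof of Proposition 10**

*1. Fixing the large eigenvalues.* Choose $k_0$ so that the members of $\Lambda$ are distinguished by their power sums of degrees $3,\dots,k_0$. For every admissible pair with $q$ large in terms of $D$, the integers $z_3,\dots,z_{k_0}$ are the power sums of a unique $\bar\theta\in\Lambda$, and $\theta_i\ge\bar\theta_i/2$ for all $i$. Indeed, a sequence of counterexamples would have a convergent subsequence, along which both claims eventually hold by (8) and Lemma 16.

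Fix such a pair, and let $r$ be the number of nonzero terms of $\bar\theta$. Then
$$r=O_D(1),\qquad\lambda_1\cdots\lambda_r=\Omega_D(q^{2r}).\tag{10}$$
We may assume $\lambda_{r+1}>0$. Choose $m_0$ so that the $m_0$th power of Frobenius fixes every geometric component of $V_3,\dots,V_{k_0}$, and define $\mathcal M$ as in Lemma 17. Passing to $\mathbb F_{q^m}$ with $m\in\mathcal M$ preserves $z_3,\dots,z_{k_0}$. The normalized spectra over these fields therefore converge to $\bar\theta$.

*2. Integer exponents.* Write $\lambda_i(m)$ for the eigenvalues over $\mathbb F_{q^m}$, and put
$$E_k(m)=\sum_{i_0<\dots<i_r}\big(\lambda_{i_0}(m)\cdots\lambda_{i_r}(m)\big)^k.$$
By Cauchy–Binet, this is the sum of the squared minors of order $r+1$ of $M_fM_f^\top M_f\cdots$, with $k$ factors. The entries of that matrix count walks, which are points in the fibers of a morphism. Separating even and odd permutations expresses a minor as a difference of two fiber counts, over the variety of ordered tuples of rows and columns. Lemma 17 thus applies to $((r+1)!)^2E_k$. Since $E_k(1)>0$, it gives an integer exponent $h_k$.

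The inequality $E_k^2\le E_{k-1}E_{k+1}$ shows that $(h_k)$ is convex, and $E_{3j}\le E_3^j$ gives $h_{3j}\le jh_3$. As $\bar\theta$ has only $r$ nonzero terms, $E_3(m)=o(q^{6(r+1)m})$ on $\mathcal M$, so $h_3<6(r+1)$. If one increment of $(h_k)$ were at least $2r+2$, all later ones would be too, contradicting $h_{3j}\le jh_3$. The increments are integers, so
$$h_k\le h_1+(k-1)(2r+1).\tag{11}$$

*3. Returning to $\mathbb F_q$.* After adjoining inverses of the leading coefficients, $V_k$ is a closed subvariety of $\mathbb A^{8k}$ defined by equations of degree at most $D$. Bombieri (1978) bounds the total degree of the zeta function of such a subvariety of $\mathbb A^N$ by $(4D+5)^{2N+1}$. Hence $\#V_k(\mathbb F_{q^m})$ is a sum of at most $K_1^k$ terms $\pm\alpha^m$, where $K_1=K_1(D)$. By (7) and Newton's identities, $(r+1)!\,E_k(m)$ is a sum of at most $(r+1)!\,K_1^{(r+1)k}$ such terms.

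Group these terms by the value of $\alpha^{m_0}$. By (9), every group with $|\alpha|>q^{h_k}$ sums to zero throughout $\mathcal M$, including at $m=1$. Therefore
$$(\lambda_1\cdots\lambda_{r+1})^k\le E_k(1)\le K_1^{(r+1)k}q^{h_k}.$$
Take $k$th roots and let $k\to\infty$. By (11),
$$\lambda_1\cdots\lambda_{r+1}\le K_1^{r+1}q^{2r+1}.$$
With (10), this gives $\sigma_{r+1}(M_f)^2=\lambda_{r+1}=O_D(q)$. Replacing $r$ by its upper bound in terms of $D$ completes the proof. ■
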